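\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Instrument-Free Demand Identification Using Booking Limits and Deadlines, with Feedback from Sales to Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Wang, F\'evrier and Wilner identify price elasticities without instruments from the sales of two goods in successive fare classes. They require parallel trends, no competition between the goods, and price changes that depend on past sales only through their total. We show, with the same data, that the third condition can be dropped whenever each fare class but the last has a deadline or bounded booking limits. Price changes may then depend on the sales of each good and on the seller's private information. With booking limits, the first two conditions can be dropped as well: a single good identifies its own elasticity, and cross-price elasticities are also identified. Identification can fail if the limits are unbounded. For uncensored demand, we also point identify total demand, for which these authors obtain bounds. Finally, the order of purchases yields an estimator with the parametric rate when the two prices are raised separately.
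\end{abstract}

\section{Introduction}

Prices respond to demand, and many industries offer no cost shifter with which to break this dependence. In transportation, for example, marginal costs are small and stable, while fares rise during the booking period in response to sales. \citet{DWFW}, DWFW hereafter, propose a solution for such settings. They observe, in many markets, the number of units of two goods sold in each of $K$ successive fare classes. Their main result, Theorem 2.1, shows that the split of sales between the goods follows a fixed effect logit model, which identifies both price elasticities.

\medskip
Besides Poisson arrivals and a rank condition on fares, this result needs three conditions. The demands for the two goods must follow the same time profile. The goods must not compete. And the moments at which fare classes close must depend on past purchases only through their total. The last condition excludes a quota for each good, or a manager who reacts to strong sales of one of them. DWFW point out that it is doubtful when the two prices change at different moments. They also leave open how to handle competing goods, and whether finer data on purchases would allow weaker assumptions.

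\medskip
In this article, we identify the elasticities from the same data without restricting what the closing times depend on. We ask instead that each class except the last have either a \emph{deadline}, meaning that it always closes before sales end, or \emph{booking limits}, meaning that it closes at the latest when a bounded quota is filled. Neither dates nor quotas need be observed. This covers the two designs that motivate DWFW, predetermined dates and quantity-based management, along with their good-specific and discretionary variants. The rank condition is unchanged.

\medskip
With booking limits, we obtain more. All three conditions can then be dropped, and the second good is not needed: one price change identifies the elasticity of a single good, whatever the distribution of market size and the time profile of demand. If the goods compete, the rank condition of DWFW identifies all four own- and cross-price elasticities. For quantity-based management, this answers their first open question.

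\medskip
We add four results. First, a counterexample shows that identification can fail when quotas are unbounded. Second, we give bounds that hold for every closing rule and allow for sell-outs. Third, without sell-outs, the whole distribution of the market effects is identified. In particular, the total demand that DWFW bound in their Theorem 2.3 is point identified. Fourth, if the order of purchases is observed and the two prices are raised separately, two explicit moment conditions estimate the elasticities at the parametric rate. This addresses their second question.

\medskip
Our main theorem has two limitations. It is about identification, and its proof inverts a Poisson mixture, so it does not deliver an estimator as precise as a logit. It also assumes that the last class does not sell out. So does the formal statement of DWFW's theorem, but their argument extends to a common capacity constraint, whereas ours then gives only bounds.

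\paragraph*{Related Literature.}
Our problem is one of feedback in a nonlinear panel model. \citet{BDG23} show that the fixed effect logit model with a binary covariate is not point identified under unrestricted feedback, for any number of periods. This suggests that the logit structure alone cannot accommodate general closing rules, and we rely on the underlying Poisson structure instead. \citet{C92} and \citet{W97} derive moment conditions for multiplicative models with feedback, and \citet{BDG25} characterize such conditions in general. In their count models the length of each period is known. Here it is unobserved and depends on the purchases made within the period.

\medskip
Several of our tools come from earlier work. The identifiability of Poisson mixtures goes back to \citet{F43}, who also stressed how hard it is to tell state dependence from heterogeneity with counts alone. Reweighting counts to undo an endogenous change in rates, working backward from the last change, is the idea of \citet{FWH09} in epidemiology. The moment conditions of Section \ref{sub:order} use the cross products of \citet{MH59} and the quasi-differencing of \citet{C92} and \citet{W97}.

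\medskip
Finally, a booking limit resembles a kink in a price schedule, a source of variation used by \citet{S10}. \citet{BNKL21} show that a kink does not identify an elasticity when heterogeneity is unrestricted. In our setting, Poisson arrivals supply the smoothness that would otherwise have to be assumed. \citet{W14} estimates a parametric count model whose rate changes after the first event. \citet{WJC26} identify a logit demand from final sales with unobserved stockout times and an arrival rate common to all selling periods. We are not aware of an earlier identification result from counts that leaves both the market effects and the closing rule unknown.

\medskip
Section 2 presents the model and the results, and Section 3 concludes. All proofs are in the appendix.

\section{Demand identification with general closing rules}

We begin with an informal account of the two arguments, then state the assumptions and the results.

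\subsection{Intuition}

Consider one good with elasticity $\eps$. The first $L$ units are sold at price $p_1$ and the others at price $p_2$. Let $n_1$ and $n_2$ be the sales at each price and $\tau$ the date of the change, with $\tau=1$, the final date, if the quota is never filled. Measure time by $R(t)$, the expected number of purchases after $t$ at price $p_2$. On this clock, purchases occur at rate one under the second price and at rate $q=(p_2/p_1)^\eps$ under the first. This is so in every market, whatever its size and time profile.

\medskip
Given the past, $n_2$ is Poisson with mean $R(\tau)$. Since Poisson mixtures are identifiable, the data reveal the distribution of $R(\tau)$. Now, $R(\tau)$ is small and positive when the market was one unit short of the quota near the end and one more customer came. Hence, for small $r$,
$$\Pr(0<R(\tau)\le r)\approx q\,r\,\Pr(n_1=L-1).$$
Both probabilities are identified, and therefore so is $q$.

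\medskip
With deadlines, we use two goods with the same time profile. The sales of the last class reveal the distribution of the two remaining demands, jointly with all earlier sales. Each remaining demand depends on the endogenous opening date of that class, but their ratio does not: it is the market fixed effect of DWFW. We can therefore reason as if the fixed effect were observed. There is then no need to condition it away, and we can use likelihood ratio inequalities, which hold under any stopping rule.

\subsection{Setup and assumptions}

We describe one market and omit its index. Goods $a$ and $b$ are sold over $[0,1]$. Information is represented by a filtration $(\F_t)$ satisfying the usual conditions. It may contain much that the econometrician does not see. Purchases of good $d$ form an adapted counting process $N_d$ with unit jumps, and prices form a predictable process $P(t)=(P_a(t),P_b(t))$.

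\begin{hyp}\label{hyp:demand}
(Demand) For $d\in\{a,b\}$, $N_d$ has intensity
$$\lambda_d(t)=\xi_d\,s_d(t)\,q_d(P(t)),$$
where $q_d$ is a positive nonrandom function, $\xi_d\in(0,\infty)$ is a random variable, $s_d$ is a positive random function with $\int_0^1s_d(t)dt=1$, and $(\xi_d,s_d)$ is $\F_0$-measurable.
\end{hyp}

By definition of an intensity, every nonnegative predictable process $H$ satisfies
\begin{equation}\label{eq:comp}
\E\int_0^1H(t)\,dN_d(t)=\E\int_0^1H(t)\lambda_d(t)\,dt.
\end{equation}
We call demand \emph{isoelastic} if $q_d(p_a,p_b)=p_d^{-\eps_d}$.

\begin{hyp}\label{hyp:fares}
(Fare classes and data) The fares $p=(p_{ak},p_{bk})_{k=1,\dots,K}$, $K\ge2$, are positive and $\F_0$-measurable. There are $(\F_t)$-stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_K=1$ such that $P(t)=(p_{ak},p_{bk})$ on $(\tau_{k-1},\tau_k]$. The data are $p$ and the counts $n_{dk}=N_d(\tau_k)-N_d(\tau_{k-1})$.
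\end{hyp}

The purchase that closes a class is counted in that class. Classes may be skipped or never reached. Closing times may depend on the purchases of each good, on their dates, on $(\xi_d,s_d)$ and on outside signals. We write $q_{dk}=q_d(p_{ak},p_{bk})$. The next assumption is imposed only where stated.

\begin{hyp}\label{hyp:parallel}
(Parallel trends, no joint purchases) $s_a=s_b$, and $N_a$ and $N_b$ never jump at the same time.
\end{hyp}

The demand model of DWFW (their Assumption 1) implies Assumptions \ref{hyp:demand} and \ref{hyp:parallel} with isoelastic demand, as one sees by integrating their intensity over valuations above the price. They further require each $\tau_k$ to be a stopping time of $N_a+N_b$. Without this, their binomial formula fails. For instance, if class $k$ closes at the second purchase of $a$, then $n_{ak}\le2$ however large $n_{ak}+n_{bk}$ is. We replace their requirement by the following properties.

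\begin{defi}\label{def:limit}
Given $p$, a class $k<K$ has
\begin{enumerate}
\item a \emph{deadline} if $\Pr(\tau_k<1\mid p)=1$ and $\Pr(\tau_{k-1}<\tau_k\mid p)>0$;
\item a \emph{booking limit for $d$} if, for some integer $L\ge2$ that may depend on $(d,k,p)$,
$$\Pr(n_{dk}\le L\mid p)=1\quad\text{and}\quad\Pr(n_{dk}=L-1,\ \tau_k=1\mid p)>0.$$
\end{enumerate}
\end{defi}

Predetermined dates $0<\tau_1<\dots<\tau_{K-1}<1$ are deadlines. So is an advance purchase requirement that the manager may bring forward for any reason, provided the class is sometimes open.

\medskip
A booking limit says that the class never sells more than $L$ units of $d$, and that it sometimes stays open until the end with one unit left. For example, take the demand model of DWFW and a class that is reached with positive probability. On opening it, the manager chooses quotas $L_a$, $L_b$ and $L_{ab}$ in $\{2,3,\dots,\infty\}$ for the sales of $a$, of $b$ and of both, and the class closes when one of them is filled. The quotas may be unobserved and depend on any available information. If $\min(L_d,L_{ab})$ is bounded, the class has a booking limit for $d$. Indeed, let $L$ be the largest value that this minimum takes with positive probability. With positive probability, that value is chosen and the remaining customers buy exactly $L-1$ units of $d$ and nothing else.

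\subsection{Identification results}

A \emph{structure} consists of the functions $(q_a,q_b)$, a distribution for $p$ and, for each value of $p$, a model of the market with these fares. A parameter is identified if it takes the same value in all structures that satisfy the stated assumptions and functional form and generate the true distribution of the data. Deadlines and booking limits are required of the true structure only. The researcher need not know that they are present.

\subsubsection{Price elasticities}

As in DWFW, we say that $p$ satisfies the \emph{rank condition} if $k\mapsto1$, $k\mapsto\ln p_{ak}$ and $k\mapsto\ln p_{bk}$ are linearly independent.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{hyp:demand} and \ref{hyp:fares} hold.
\begin{enumerate}
\item Let demand be isoelastic and Assumption \ref{hyp:parallel} hold. Suppose that, with positive probability, $p$ satisfies the rank condition and each class $k<K$ has either a deadline or booking limits for both goods. Then $(\eps_a,\eps_b)$ is identified.
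\item Let the demand for $d$ be isoelastic. Suppose that, with positive probability, $k\mapsto p_{dk}$ is not constant and each class $k<K$ has a booking limit for $d$. Then $\eps_d$ is identified from the fares and the sales of $d$ alone.
\item Let $q_d(p_a,p_b)=p_d^{-\eps_d}p_{d'}^{\kappa_d}$, where $d'$ is the other good. Suppose that, with positive probability, $p$ satisfies the rank condition and each class $k<K$ has a booking limit for $d$. Then $(\eps_d,\kappa_d)$ is identified.
\end{enumerate}
\end{thm}

We make four comments. First, part 1 has the data, the demand model, the rank condition and the identification conclusion of DWFW's theorem, without their restriction to total purchases. It imposes no moment or smoothness condition on the market effects. A rule based on total purchases may have neither deadlines nor limits, so part 1 does not contain their theorem. But since it places no such condition on the competing structure, the two results combine: it is enough to assume that their condition or ours holds, without knowing which.

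\medskip
Second, parts 2 and 3 do not use Assumption \ref{hyp:parallel}. Because part 2 involves one good only, it also applies when each good has its own classes and closing times. Neither part can hold for deadlines: with predetermined dates, any change in the $q_{dk}$ can be absorbed into $\xi_ds_d(\cdot)$.

\medskip
Third, functional forms enter only in the last step of the proof. Booking limits identify each ratio $q_{dk}/q_{dK}$. Under Assumption \ref{hyp:parallel}, the combination of deadlines and limits in part 1 identifies each double ratio
$$\theta_k:=\frac{q_{bk}/q_{bK}}{q_{ak}/q_{aK}}.$$

\medskip
Fourth, the argument is constructive. If class $K-1$ has a booking limit $L$ for $d$ and $\xi_d$ is bounded, then, conditional on $p$,
\begin{equation}\label{eq:explicit}
\frac{q_{d,K-1}}{q_{dK}}=\lim_{u\to\infty}
\frac{u\,\E\left[(1-u)^{n_{dK}}\ind{n_{d,K-1}=L}\right]}
{\E\left[(1-u)^{n_{dK}}\ind{n_{d,K-1}=L-1}\right]}.
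\end{equation}
The alternating weights are those of \citet{GT56}. Their variance grows quickly with $u$, and we make no claim about rates of convergence.

\subsubsection{Unbounded quotas and censored demand}

One might hope that part 1 of Theorem \ref{thm:main} holds for all closing rules. It does not, even if the order of purchases is observed.

\begin{thm}\label{thm:counter}
Fix fares with $p_{dk}<p_{dK}$ for both goods and all $k<K$, and numbers $1<\eps_d<\widetilde\eps_d$ for $d\in\{a,b\}$. There are two isoelastic structures satisfying Assumptions \ref{hyp:demand}--\ref{hyp:parallel}, with elasticities $(\eps_a,\eps_b)$ and $(\widetilde\eps_a,\widetilde\eps_b)$, such that:
\begin{enumerate}
\item prices change only when a good-specific quota, drawn at date 0, is filled;
\item for each $k<K$, with positive probability classes $k$ and $K$ both record purchases;
\item the ordered list of purchases, with the good and class of each, has the same distribution in both structures.
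\end{enumerate}
\end{thm}

For $K\ge3$, the fares can be chosen to satisfy the rank condition. In the first structure the quotas are geometric. Truncating them at any finite level $L\ge2$ would restore identification, by Theorem \ref{thm:main}. Thus boundedness cannot be removed from Definition \ref{def:limit}.

\medskip
Bounds remain available for every closing rule, and they allow for sell-outs. Suppose that only the first $C$ purchases are served, where $C\le\infty$ is $\F_0$-measurable. In the next theorem only, $n_{dk}$ counts served purchases. Let $\underline\rho=\overline\rho=n_{bK}/(n_{aK}+n_{bK})$ if class $K$ records a purchase, and let $(\underline\rho,\overline\rho)=(0,1)$ otherwise.

\begin{thm}\label{thm:bounds}
Suppose that Assumptions \ref{hyp:demand}--\ref{hyp:parallel} hold for the uncensored purchases. Condition on $p$ and suppose that $\E[\xi_a+\xi_b]<\infty$. For each $k<K$ with $\E[\underline\rho\,n_{ak}]>0$,
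$$\frac{\E[(1-\overline\rho)\,n_{bk}]}{\E[\overline\rho\,n_{ak}]}\le\theta_k\le
\frac{\E[(1-\underline\rho)\,n_{bk}]}{\E[\underline\rho\,n_{ak}]}.$$
\end{thm}

The two bounds differ only through markets in which the last class sells nothing. We do not claim that they are sharp.

\subsubsection{Total demand}

DWFW obtain only bounds on the level of demand, because the classes have random and endogenous lengths. However, these lengths always add up to the whole selling period. Weighting each purchase by the inverse of the price effect therefore removes the closing rule altogether.

\begin{thm}\label{thm:total}
Suppose that Assumptions \ref{hyp:demand} and \ref{hyp:fares} hold with isoelastic demand. Then, for every closing rule,
\begin{equation}\label{eq:total}
\E\left[\sum_{k=1}^Kp_{dk}^{\eps_d}\,n_{dk}\,\Big|\,\F_0\right]=\xi_d.
\end{equation}
Suppose also that there are no joint purchases and that $(\eps_a,\eps_b)$ is identified. Then, for any observed $\F_0$-measurable covariates $X$, the joint distribution of $(\xi_a,\xi_b,p,X)$ is identified.
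\end{thm}

DWFW specify $\xi_d=\exp(X_d'\beta_0)g_0(W)\eta_d$, with $\eta_d$ gamma distributed and independent of the covariates $(X_d,W)$. Their Theorem 2.2 identifies $\beta_0$ and $\E[\eta_d]$, and their Theorem 2.3 bounds $g_0$ for uncensored demand. In that same setting, \eqref{eq:total} gives
$$g_0(W)=\frac{1}{\E[\eta_d]}\,\E\left[\exp(-X_d'\beta_0)\sum_{k=1}^Kp_{dk}^{\eps_d}\,n_{dk}\,\Big|\,W\right].$$
The second part of Theorem \ref{thm:total} needs neither the gamma specification nor independence between $\eta_a$ and $\eta_b$. The theorem does not cover their railway application, in which trains sell out.

\subsubsection{Order of purchases}\label{sub:order}

Now suppose that we observe the purchases in chronological order, with ties recorded, and both prices at each purchase. Dates are not needed. We no longer impose Assumption \ref{hyp:fares}, so that the levels of prices, and not only the moments at which they change, may respond to sales.

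\medskip
Let $\mathcal T_d$ be the set of purchase dates of $d$. For $e=(e_a,e_b)$ and a predictable weight $H$ with values in $[0,1]$, define
$$\psi_H(e)=\sum_{\substack{t\in\mathcal T_a,\ t'\in\mathcal T_b\\ t<t'}}H(t)\left(\frac{P_b(t')}{P_b(t)}\right)^{e_b}
-\sum_{\substack{t\in\mathcal T_b,\ t'\in\mathcal T_a\\ t<t'}}H(t)\left(\frac{P_a(t')}{P_a(t)}\right)^{e_a}.$$
Let $\overline p_b$ be a known top fare for $b$. We write $\psi_1$ for the choice $H(t)=\ind{P_b(t)=\overline p_b}$, $\psi_2$ for $H=1$, and $\psi=(\psi_1,\psi_2)'$. Both can be computed from the data.

\begin{thm}\label{thm:order}
Suppose that Assumption \ref{hyp:demand} holds with isoelastic demand, $s_a=s_b$ and $\E[\xi_a^4+\xi_b^4]<\infty$, and that prices lie in a fixed compact subset of $(0,\infty)$. Let $\eps=(\eps_a,\eps_b)$. Then $\E[\psi_H(\eps)]=0$ for every $H$.

Suppose further that both prices are nondecreasing, that $P_b\le\overline p_b$, and that each of the following has positive probability:
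\begin{itemize}
\item[(i)] $b$ is bought at price $\overline p_b$, the price of $a$ then rises, and $a$ is then bought;
\item[(ii)] $a$ is bought, the price of $b$ then rises, and $b$ is then bought.
\end{itemize}
Then $\eps$ is the unique solution of $\E[\psi(e)]=0$. With $M$ i.i.d.\ markets, the sample counterpart of this equation has a unique solution $\widehat\eps$ with probability tending to one, and
$$\sqrt M(\widehat\eps-\eps)\overset{d}{\longrightarrow}
\mathcal N\left(0,\ G^{-1}\E[\psi(\eps)\psi(\eps)'](G^{-1})'\right),
\qquad G=\E\left[\frac{\partial\psi}{\partial e'}(\eps)\right].$$
\end{thm}

Joint purchases are allowed here, so the two arrival processes need not be independent. Conditions (i) and (ii) fit a seller who manages each good with its own quotas. Condition (i) fails in the structures of Theorem \ref{thm:counter}, where the two prices reach their top fares together.

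\section{Conclusion}

Sales by fare class identify price elasticities even when classes close in response to the sales of each good and to private information, provided that they have deadlines or bounded booking limits. Booking limits also remove the need for a control good and allow the goods to compete.

\medskip
Two questions remain open. One is the best rate at which the elasticities can be estimated from counts alone under the conditions of Theorem \ref{thm:main}. The other is the sharp identified set when the last class can sell out.

\appendix
\section*{Appendix}
\section{Proofs}

Let $I_k(t)=\ind{\tau_{k-1}<t\le\tau_k}$, a predictable process, and define the remaining demand
$$R_d(t)=\xi_d\int_t^1s_d(v)\,dv.$$
The path of $R_d$ is $\F_0$-measurable, continuous and strictly decreasing, and it vanishes only at $t=1$.

\medskip
We use the following fact \citep[Chapter VI, Theorem T2]{B81}. Let $D\subset\{a,b\}$ be such that the processes $(N_d)_{d\in D}$ have no common jumps, and let $h_d\ge-1$ be predictable with $\int_0^1|h_d|\lambda_d\,dt<\infty$ a.s. Then
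\begin{equation}\label{eq:exp}
Z(t)=\prod_{d\in D}\left[\exp\left(-\int_0^th_d(v)\lambda_d(v)\,dv\right)\prod_{v\in\mathcal T_d,\ v\le t}(1+h_d(v))\right]
\end{equation}
is a nonnegative local martingale with $Z(0)=1$. In particular, $\E[Z(1)]\le1$.

\subsection{Theorem \ref{thm:main}}

\subsubsection{Main proof}

Consider a second structure with the same distribution of the data, and mark its components with tildes. For almost every $p$, the two conditional distributions of the counts coincide. Fix such a $p$ at which the true structure satisfies the hypotheses of the part being proved. Multiplying $\xi_d$ by $q_{dK}$ and dividing each $q_{dk}$ by $q_{dK}$ leaves the intensities unchanged. We may thus assume $q_{dK}=\widetilde q_{dK}=1$.

\paragraph{Step 1: booking limits.}
Let $0\le k_0<K$, and suppose that every class $k$ with $k_0<k<K$ has a booking limit for $d$. We show by backward induction that $q_{dk}=\widetilde q_{dk}$ for all $k>k_0$.

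This holds for $k=K$. Let $k_0<k<K$ and suppose that it holds for all $l>k$. By Lemma \ref{lem:laplace} below with $D=\{d\}$, the pair $(n_{dk},R_d(\tau_k))$ has the same distribution in both structures. Let $L$ be the booking limit. Then $n_{dk}\le L$ a.s.\ in both structures, so Lemma \ref{lem:boundary} applies to both. The left-hand side of \eqref{eq:boundary} is the same in both, and so is
$$\Pr(n_{dk}=L-1,\ R_d(\tau_k)=0)=\Pr(n_{dk}=L-1,\ \tau_k=1).$$
This probability is positive by Definition \ref{def:limit}. Hence $q_{dk}=\widetilde q_{dk}$. This step uses only the sales of $d$ and does not use Assumption \ref{hyp:parallel}.

\paragraph{Step 2: deadlines.}
Under the hypotheses of part 1, we show that $\theta_k=\widetilde\theta_k$ for all $k$. Let $k_0$ be the last class with a deadline, with $k_0=0$ if there is none. Step 1, applied to each good, settles the classes $k>k_0$.

Now fix $1\le k\le k_0$. Since $\tau_k\le\tau_{k_0}<1$ a.s., class $k$ cannot have a booking limit in the sense of Definition \ref{def:limit}, so it has a deadline. It is thus open with positive probability, and \eqref{eq:comp} with $H=I_k$ gives
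\begin{equation}\label{eq:nonempty}
\Pr(n_{ak}+n_{bk}\ge1)>0.
\end{equation}

By Step 1 and Lemma \ref{lem:laplace} with $D=\{a,b\}$, the vector $(n_{ak},n_{bk},R_a(\tau_{k_0}),R_b(\tau_{k_0}))$ has the same distribution in both structures. Its last two components are a.s.\ positive in the true structure, and hence in the other. Because $s_a=s_b$, their ratio satisfies $R_b(\tau_{k_0})/R_a(\tau_{k_0})=\xi_b/\xi_a$. So, with $\alpha=\ln(\xi_b/\xi_a)$, the distribution of $(n_{ak},n_{bk},\alpha)$ is the same in both structures. Expectations in the rest of this step refer to this common distribution.

Let $\Lambda(x)=1/(1+e^{-x})$, $\gamma=\ln\theta_k$, $\widetilde\gamma=\ln\widetilde\theta_k$ and, for $g\in\mathbb R$,
$$\ell(g)=\Lambda(\alpha+g)^{n_{bk}}\,\Lambda(-\alpha-g)^{n_{ak}}.$$
In the true structure, apply \eqref{eq:exp} with
$$h_b=I_k\left(\frac{\Lambda(\alpha+g)}{\Lambda(\alpha+\gamma)}-1\right),\qquad
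h_a=I_k\left(\frac{\Lambda(-\alpha-g)}{\Lambda(-\alpha-\gamma)}-1\right).$$
These processes are predictable because $\alpha$ is $\F_0$-measurable. During class $k$, we have $\lambda_b=\Lambda(\alpha+\gamma)(\lambda_a+\lambda_b)$ and $\lambda_a=\Lambda(-\alpha-\gamma)(\lambda_a+\lambda_b)$. Hence $h_a\lambda_a+h_b\lambda_b=0$ and $Z(1)=\ell(g)/\ell(\gamma)$. The same argument applies in the second structure. Therefore, for all $g$,
\begin{equation}\label{eq:lr}
\E\left[\frac{\ell(g)}{\ell(\gamma)}\right]\le1,\qquad
\E\left[\frac{\ell(g)}{\ell(\widetilde\gamma)}\right]\le1.
\end{equation}

Suppose that $\gamma\ne\widetilde\gamma$ and take $g=(\gamma+\widetilde\gamma)/2$. The function $\ln\ell$ is concave, and strictly so if $n_{ak}+n_{bk}\ge1$. Thus
$$\frac{\ell(g)}{\ell(\gamma)}+\frac{\ell(g)}{\ell(\widetilde\gamma)}
\ge\frac{2\,\ell(g)}{\sqrt{\ell(\gamma)\ell(\widetilde\gamma)}}\ge2,$$
and by \eqref{eq:nonempty} the last inequality is strict with positive probability. Taking expectations contradicts \eqref{eq:lr}. Hence $\theta_k=\widetilde\theta_k$.

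\paragraph{Step 3: elasticities.}
Let $\delta_d=\widetilde\eps_d-\eps_d$. In part 1, Step 2 shows that $\delta_a\ln p_{ak}-\delta_b\ln p_{bk}$ does not depend on $k$, so $\delta_a=\delta_b=0$ by the rank condition. In parts 2 and 3, apply Step 1 with $k_0=0$. In part 2, it shows that $\delta_d\ln p_{dk}$ does not depend on $k$, so $\delta_d=0$. In part 3, it shows that $\delta_d\ln p_{dk}-(\widetilde\kappa_d-\kappa_d)\ln p_{d'k}$ does not depend on $k$, so both coefficients vanish by the rank condition. \hfill$\square$

\subsubsection{Two key lemmas}

\begin{lem}\label{lem:laplace}
Suppose that Assumptions \ref{hyp:demand} and \ref{hyp:fares} hold and that $(N_d)_{d\in D}$ have no common jumps. For $0\le k<K$ and $0\le u_d<\min_{l>k}q_{dl}$,
\begin{equation}\label{eq:laplace}
\E\left[\prod_{d\in D}\prod_{l>k}\left(1-\frac{u_d}{q_{dl}}\right)^{n_{dl}}\,\Big|\,\F_{\tau_k}\right]
=\exp\left(-\sum_{d\in D}u_dR_d(\tau_k)\right).
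\end{equation}
Consequently, for any $\F_{\tau_k}$-measurable vector $Y$, the numbers $(q_{dl})_{d\in D,l>k}$ and the distribution of $(Y,(n_{dl})_{d\in D,l>k})$ determine the distribution of $(Y,(R_d(\tau_k))_{d\in D})$.
\end{lem}

\noindent\textbf{Proof:} Apply \eqref{eq:exp} with $h_d=-\sum_{l>k}I_l\,u_d/q_{dl}\in(-1,0]$. Then $h_d(t)\lambda_d(t)=-u_d\xi_ds_d(t)\ind{t>\tau_k}$. Hence $Z(\tau_k)=1$ and
$$Z(1)=\exp\left(\sum_{d\in D}u_dR_d(\tau_k)\right)\prod_{d\in D}\prod_{l>k}\left(1-\frac{u_d}{q_{dl}}\right)^{n_{dl}}.$$
Moreover, $0\le Z(t)\le\exp(\sum_du_d\xi_d)$. For each constant $c$, the event $\{\xi_a+\xi_b\le c\}$ is in $\F_0$, so $Z\,\ind{\xi_a+\xi_b\le c}$ is a bounded local martingale, and thus a martingale. Optional stopping and $c\to\infty$ give $\E[Z(1)\mid\F_{\tau_k}]=1$. Since $R_d(\tau_k)$ is $\F_{\tau_k}$-measurable, \eqref{eq:laplace} follows.

For the second claim, multiply \eqref{eq:laplace} by $\ind{Y\in B}$, with $B$ a Borel set, and take expectations. This gives the Laplace transform of the finite measure $\Pr(Y\in B,\ (R_d(\tau_k))_{d\in D}\in\cdot\,)$ on a nonempty open subset of the positive orthant. The transform is analytic on the open orthant, so it is determined there, and it determines the measure. \hfill$\square$

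\begin{lem}\label{lem:boundary}
Suppose that Assumptions \ref{hyp:demand} and \ref{hyp:fares} hold, and that $n_{dk}\le L$ a.s.\ for some integer $L\ge2$. Then
\begin{equation}\label{eq:boundary}
\lim_{r\downarrow0}\frac{\Pr(n_{dk}=L,\ R_d(\tau_k)\le r)}{r}
=q_{dk}\,\Pr(n_{dk}=L-1,\ R_d(\tau_k)=0).
\end{equation}
Moreover, the ratio on the left is at most $q_{dk}$ for all $r>0$.
\end{lem}

\noindent\textbf{Proof:} Let $N_{dk}(t)=\int_0^tI_k\,dN_d$ count the purchases of $d$ in class $k$ up to $t$. On $\{n_{dk}=L\}$, let $T\le\tau_k$ be the date of the $L$-th such purchase. We first show that the class closes at $T$. By \eqref{eq:comp},
$$0=\Pr(n_{dk}>L)=\E\int_0^1I_k(t)\ind{N_{dk}(t-)=L}\lambda_d(t)\,dt.$$
On $\{n_{dk}=L\}$, the integrand is positive throughout $(T,\tau_k]$. Hence $\tau_k=T$ a.s.\ on that event.

Let $J(t)=I_k(t)\ind{N_{dk}(t-)=L-1}$, a predictable process. By the previous paragraph, almost surely,
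$$\ind{n_{dk}=L,\ R_d(\tau_k)\le r}=\int_0^1J(t)\ind{R_d(t)\le r}\,dN_d(t).$$
Apply \eqref{eq:comp} and change variables to $v=R_d(t)$. This yields
\begin{equation}\label{eq:average}
\frac{\Pr(n_{dk}=L,\ R_d(\tau_k)\le r)}{r}
=q_{dk}\,\E\left[\frac1r\int_0^{\min(r,\xi_d)}J\left(R_d^{-1}(v)\right)dv\right].
\end{equation}
The variable in brackets lies in $[0,1]$, which proves the last claim.

Each path of $J$ is a step function with finitely many jumps, $\xi_d>0$, and $R_d^{-1}(v)\uparrow1$ as $v\downarrow0$. So, as $r\downarrow0$, the variable in brackets tends a.s.\ to
$$J(1-)=\ind{\tau_{k-1}<1=\tau_k,\ N_{dk}(1-)=L-1}.$$
By \eqref{eq:comp}, there is a.s.\ no purchase at date 1, so $N_{dk}(1-)=n_{dk}$. Also, $n_{dk}=L-1\ge1$ implies $\tau_{k-1}<1$, and $\tau_k=1$ is equivalent to $R_d(\tau_k)=0$. Thus $J(1-)=\ind{n_{dk}=L-1,\ R_d(\tau_k)=0}$ a.s. Bounded convergence in \eqref{eq:average} gives \eqref{eq:boundary}. \hfill$\square$

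\subsubsection{Equation \eqref{eq:explicit}}

Normalize $q_{dK}=1$, and let $k=K-1$ and $R=R_d(\tau_k)$. By \eqref{eq:laplace}, $n_{dK}$ is Poisson with mean $R$ given $\F_{\tau_k}$. As $R$ is bounded, $(1-u)^{n_{dK}}$ is integrable for all $u>0$, with conditional mean $e^{-uR}$. The denominator in \eqref{eq:explicit} therefore tends to $\Pr(n_{dk}=L-1,R=0)>0$. The numerator equals
$$\int_0^\infty u\,\Pr(n_{dk}=L,\ R\le v/u)\,e^{-v}\,dv.$$
By Lemma \ref{lem:boundary}, the integrand is at most $q_{dk}ve^{-v}$ and tends to $q_{dk}\Pr(n_{dk}=L-1,R=0)\,ve^{-v}$. The result follows by dominated convergence. \hfill$\square$

\subsection{Theorem \ref{thm:counter}}

In both structures, $s_a=s_b=1$ and an index $k$ is drawn uniformly from $\{1,\dots,K-1\}$ at date 0. Sales start in class $k$, and if that class closes, they move directly to class $K$. It suffices to match the two distributions for each $k$.

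\medskip
For $m=(m_a,m_b)\in(0,\infty)^2$, say that a market has \emph{type} $m$ if its purchase rates in class $k$ are $Um_a$ and $Um_b$, where $U$ is a standard exponential variable drawn at date 0. On the clock $Ut$, purchases in class $k$ occur at rates $m_a$ and $m_b$, and sales end at an independent standard exponential time. So, whatever the purchases made so far in class $k$, the next event is a purchase of $d$ with probability
$$\pi_d(m)=\frac{m_d}{1+m_a+m_b},$$
and it is the end of sales otherwise.

\medskip
Let $c_d=(p_{dK}/p_{dk})^{\widetilde\eps_d-\eps_d}>1$, $m=(\mu,\mu)$ and $\widetilde m=(c_a\mu,c_b\mu)$. Write $\pi_d=\pi_d(m)$ and $\widetilde\pi_d=\pi_d(\widetilde m)$. As $\mu\downarrow0$, $\widetilde\pi_d/\pi_d\to c_d$, so we can fix $\mu$ with $\widetilde\pi_d>\pi_d$ for both goods. Choose $\omega\in(0,1)$ with $\omega\widetilde\pi_d<\pi_d$ for both goods, and define $\beta_d$ by
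\begin{equation}\label{eq:mix}
\pi_d=\omega\widetilde\pi_d+(1-\omega)\beta_d.
\end{equation}
Then $0<\beta_d<\pi_d<\widetilde\pi_d$. Also, $\beta_d=\pi_d(m^0)$ for $m^0=(\beta_a,\beta_b)/(1-\beta_a-\beta_b)$. The two structures are as follows.
\begin{itemize}
\item With elasticities $\eps$, every market has type $m$. Each purchase of $d$ in class $k$ closes that class with probability $1-\beta_d/\pi_d$, independently of everything else.
\item With elasticities $\widetilde\eps$, a market has type $\widetilde m$ with probability $\omega$, and each purchase of $d$ then closes class $k$ with probability $1-\beta_d/\widetilde\pi_d$. Otherwise, the market has type $m^0$ and class $k$ never closes.
\end{itemize}
These rules amount to drawing a geometric or infinite quota for each good at date 0. Claims 1 and 2 follow.

\medskip
For a finite, possibly empty, sequence $w$ of goods, let $\beta^w=\prod_i\beta_{w_i}$. Consider the event that class $k$ never closes and that its purchases are $w$. Its probabilities in the two structures are
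$$\beta^w(1-\pi_a-\pi_b)\quad\text{and}\quad
\beta^w\left[\omega(1-\widetilde\pi_a-\widetilde\pi_b)+(1-\omega)(1-\beta_a-\beta_b)\right].$$
Next, consider the event that the purchases $w$ are followed by a purchase of $d$ that closes the class. Its probabilities are
$$\beta^w(\pi_d-\beta_d)\quad\text{and}\quad\beta^w\,\omega(\widetilde\pi_d-\beta_d).$$
In each case, the two probabilities are equal by \eqref{eq:mix}.

After a closing, the time left on the clock $Ut$ is standard exponential and independent of past purchases. The purchase rates in class $K$ are also the same in both structures, since
$$m_d\,(p_{dK}/p_{dk})^{-\eps_d}=\widetilde m_d\,(p_{dK}/p_{dk})^{-\widetilde\eps_d}.$$
The subsequent purchases thus have the same conditional distribution, which proves claim~3. \hfill$\square$

\subsection{Theorem \ref{thm:bounds}}

Let $\rho=\xi_bq_{bK}/(\xi_aq_{aK}+\xi_bq_{bK})$, which is $\F_0$-measurable. During class $k$, we have $(1-\rho)\lambda_b=\theta_k\,\rho\lambda_a$. The served purchases satisfy $n_{dk}=\int_0^1I_k(t)\ind{N_a(t-)+N_b(t-)<C}\,dN_d(t)$, and the integrand is predictable. Hence, by \eqref{eq:comp},
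\begin{equation}\label{eq:balance}
\E[(1-\rho)\,n_{bk}]=\theta_k\,\E[\rho\,n_{ak}],
\end{equation}
and both sides are finite.

After $\tau_{K-1}$, the intensities are $\F_0$-measurable and proportional, and there are no common jumps. By Watanabe's characterization \citep[Chapter II]{B81}, the later purchases of $a$ and $b$ form independent Poisson processes given $\F_{\tau_{K-1}}$. Given their total number, they are therefore purchases of $b$ independently, each with probability $\rho$. The number of them that are served depends only on this total and on $\F_{\tau_{K-1}}$. So, given that at least one is served, the share of $b$ among those served has conditional mean $\rho$. It follows that
$$\E[\underline\rho\mid\F_{\tau_{K-1}}]\le\rho\le\E[\overline\rho\mid\F_{\tau_{K-1}}].$$
Since $n_{ak}$ and $n_{bk}$ are nonnegative and $\F_{\tau_{K-1}}$-measurable, the bounds follow from \eqref{eq:balance}. \hfill$\square$

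\subsection{Theorem \ref{thm:total}}

For $A\in\F_0$, Equation \eqref{eq:comp} with $H(t)=\mathbf 1_AP_d(t)^{\eps_d}$ gives
$$\E\left[\mathbf 1_A\sum_{k=1}^Kp_{dk}^{\eps_d}\,n_{dk}\right]
=\E\left[\mathbf 1_A\,\xi_d\int_0^1s_d(t)\,dt\right]=\E[\mathbf 1_A\,\xi_d].$$
This is \eqref{eq:total}. If $(\eps_a,\eps_b)$ is identified, so are the $q_{dk}=p_{dk}^{-\eps_d}$. Condition on $p$ and apply Lemma \ref{lem:laplace} with $k=0$, $D=\{a,b\}$ and $Y=X$. Since $R_d(0)=\xi_d$, the distribution of $(X,\xi_a,\xi_b)$ given $p$ is identified. \hfill$\square$

\subsection{Theorem \ref{thm:order}}

Write $s=s_a=s_b$ and $S(t)=\int_0^ts(v)\,dv$.

\paragraph{Integrability.}
Since prices are bounded away from zero and infinity, $\lambda_d\le c\,\xi_ds$ for a constant $c$. Let $n^{(j)}=n(n-1)\cdots(n-j+1)$. We have $N_d(t)^{(j)}=j\int_0^tN_d(v-)^{(j-1)}\,dN_d(v)$, so \eqref{eq:comp} and induction on $j$ give $\E[N_d(t)^{(j)}\mid\F_0]\le(c\,\xi_dS(t))^j$. Hence $\E[N_d(1)^4]<\infty$, and $N_a(1)N_b(1)$ is square integrable. For $e$ in a compact set, $\psi_H(e)$ and its first two derivatives are bounded by a constant times $N_a(1)N_b(1)$.

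\paragraph{Moment condition.}
Let $Q(t)=\int_0^tH(v)P_b(v)^{-\eps_b}\,dN_a(v)$. At $e=\eps$, the first sum in $\psi_H$ equals $\int_0^1Q(t-)P_b(t)^{\eps_b}\,dN_b(t)$. By \eqref{eq:comp}, Fubini's theorem and \eqref{eq:comp} again, its expectation is
\begin{align*}
\E\int_0^1Q(t-)\,\xi_bs(t)\,dt
&=\E\int_0^1H(v)P_b(v)^{-\eps_b}\,\xi_b(1-S(v))\,dN_a(v)\\
&=\E\int_0^1H(v)P_a(v)^{-\eps_a}P_b(v)^{-\eps_b}\,\xi_a\xi_b\,(1-S(v))s(v)\,dv.
\end{align*}
For a given $H$, the last expression is symmetric in $a$ and $b$. The second sum therefore has the same expectation, and $\E[\psi_H(\eps)]=0$.

\paragraph{Uniqueness.}
If $P_b(t)=\overline p_b$, then $P_b(t')=P_b(t)$ for all $t'>t$. So $\psi_1$ does not depend on $e_b$. Since prices are nondecreasing, $\partial\psi_1/\partial e_a\le0$, with strict inequality on event (i). Likewise, $\partial\psi_2/\partial e_b\ge0$, with strict inequality on event (ii). Thus $\E[\psi_1(e)]=0$ forces $e_a=\eps_a$, and $\E[\psi_2(\eps_a,e_b)]=0$ then forces $e_b=\eps_b$. The matrix $G$ is triangular with nonzero diagonal, and hence invertible.

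\paragraph{Asymptotic distribution.}
Let $\overline\psi_1$ and $\overline\psi_2$ be the sample means. With probability tending to one, each of the events (i) and (ii) occurs in some market. Then $\overline\psi_1$ is strictly decreasing in $e_a$ and $\overline\psi_2$ is strictly increasing in $e_b$, so there is at most one solution.

Fix $\eta>0$. By the law of large numbers, $\overline\psi_1$ changes sign on $[\eps_a-\eta,\eps_a+\eta]$ with probability tending to one. So $\widehat\eps_a$ exists and is consistent. By the uniform law of large numbers on compact sets, $\overline\psi_2(\widehat\eps_a,\eps_b\pm\eta)$ converges in probability to $\E[\psi_2(\eps_a,\eps_b\pm\eta)]$. These two limits have opposite signs, so $\widehat\eps_b$ exists and is consistent as well.

Finally, a Taylor expansion, with the domination established above, gives
$$0=\sqrt M\,\overline\psi(\eps)+(G+o_p(1))\sqrt M(\widehat\eps-\eps),$$
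as in \citet[Theorem 5.41]{V98}. The central limit theorem for $\overline\psi(\eps)$ completes the proof. \hfill$\square$

\end{document}
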